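# The Cost of Choosing the Lagrange Multiplier in the Full-Step SQP Newton Method for Convex Quadratically Constrained Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much global efficiency the SQP-Newton method can gain from the choice of the multiplier in its Hessian. Every step is taken in full, the subproblem is not modified, and the Hessian is not regularized. We consider convex quadratic objectives with $m$ convex quadratic inequality constraints over a polyhedron in $\mathbb R^n$, and we assume Slater's condition and an initial lower bound.

We give an explicit multiplier choice that finds an $\varepsilon$-solution from any point of the polyhedron in $O(L(\min\{m,n\}+L))$ iterations. Here $L$ is logarithmic in the initial gap, in $1/\varepsilon$ and in the inverse Slater margin. We also show that every deterministic choice of nonnegative multipliers that uses a linear constraint only after it has been active needs $\Omega(mL)$ iterations, once $L$ exceeds a multiple of $\ln(2m)$. If in addition $L\le m$, the optimal worst-case count for such choices is therefore $\Theta(mL)$. For deterministic choices based on first derivatives, $m$ iterations remain necessary under any line search. On a bounded polyhedron and under the standard second-order assumptions, a variant of our choice also converges q-quadratically.

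**Keywords:** Successive quadratic programming, Lagrange multiplier estimate, full steps, iteration complexity, lower bounds.

**Abbreviated Title:** Cost of choosing the multiplier.

**AMS(MOS) subject classifications:** 65K05, 90C25, 90C55, 90C60

## 1 Introduction

If the SQP-Newton method takes full steps, its only free parameter is the multiplier at which the Hessian of the Lagrangian is evaluated. Cores and Tapia [6] proposed to use this freedom deliberately. They selected the multiplier, by way of a penalty parameter, for its effect on the subproblem. They tested the method without any globalization and saw it converge from many starting points at which the classical multipliers failed. Their theory is local, and they left the global properties for later study.

Their experiments raise two questions. Can the multiplier alone make the method globally convergent and efficient? If so, how efficient is the best choice? Some structure is needed, since a single smooth, strongly convex constraint can make the method cycle for all positive multipliers (Section 7). We therefore pass from the general equality constraints of [6] to convex quadratic objectives and convex quadratic inequality constraints. Under Slater's condition, with an initial lower bound and with the logarithmic parameter $L$ of (2), we prove the following.

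- An explicit choice of the multiplier produces an $\varepsilon$-solution and a dual certificate in $O(L(\min\{m,n\}+L))$ full steps (Theorem 4.4). The starting point need satisfy only the linear constraints. We do not assume strong convexity, nondegeneracy or uniqueness of the solution.
- The order $mL$ is optimal for $30+10\ln m\le L\le m$ among deterministic choices of nonnegative multipliers that learn linear constraints only when they become active (Theorem 5.1 and Corollary 5.2). Such choices may use all second derivatives and may add a multiple of the identity to the Hessian, as is done in [6].
- Deterministic choices of nonnegative multipliers based on first derivatives need more than $m$ iterations with $L=O(\ln(2m))$, whatever line search is added (Theorem 5.3). On the same problems the exact multiplier needs $O(\ln(2m))$ full steps.

The classical theory of the full-step method is local [17], and global convergence is normally obtained from a merit function or a trust region [2]. Global complexity bounds for nonconvex equality constraints are powers of $1/\varepsilon$ and rely on short steps or cubic terms [1, 7]. For convex problems the closest work is that of Zhang and Lan [19]. They solve subproblems with linearized constraints and a scalar metric, and need $O(\varepsilon^{-1/2})$ iterations, or $O(\sqrt\kappa\ln(1/\varepsilon))$ under strong convexity with condition number $\kappa$. The linear rates of Doikov and Nesterov [8] and of Xu [18] also depend on condition numbers. Interior-point methods avoid this dependence and need $O(\sqrt m)$ Newton steps per fixed gain in accuracy [16]. We know of no earlier bound for the unmodified full-step SQP iteration that is polynomial in the dimensions and in $L$. Our lower bounds show that, within the classes above, no multiplier choice gives it the $\sqrt m$ dependence of interior-point methods.

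Several ingredients are borrowed. We maintain a quadratic lower model, as in estimate sequences and quadratic averaging [9, 15]. We compare subproblem values with a level between two bounds, as in [13]. A log-determinant measures the accumulated curvature; it plays related roles in the ellipsoid method [3] and in the Byrd–Nocedal function [4] used in [6]. Charging unproductive steps to the growth of weights recalls [5], and the lower bounds use resisting oracles [14]. The particular difficulty here is that no step can be rejected or shortened, so the lower model must follow the iterate wherever it lands.

Section 2 fixes the setting. Section 3 states the multiplier choice and Section 4 bounds its cost. The lower bounds are in Section 5. Section 6 recovers q-quadratic convergence, and Section 7 discusses the limits of the results.

## 2 Preliminaries

Our problem is
$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le 0,\quad x\in X, \tag{1}$$
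where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. Its optimal value is $f_*$ and its Lagrangian is $\ell(x,\lambda)=f(x)+\lambda^Tg(x)$. We write $\mathbf 1$ for the vector of ones and
$$Q_i=\nabla^2g_i,\qquad Q(v)=\sum_i v_iQ_i,\qquad q_i(s)=\tfrac12s^TQ_is,\qquad q_v(s)=\tfrac12s^TQ(v)s .$$
We make three assumptions.

**(A1)** The functions $f,g_1,\dots,g_m$ are convex quadratics, not all $Q_i$ vanish, and $X$ is a polyhedron.

**(A2)** There are $\hat x\in X$ and $\sigma>0$ with $g(\hat x)\le-\sigma\mathbf 1$.

**(A3)** We are given $x^0\in X$ and a number $b^0$ such that $\ell(y,2\cdot\mathbf 1)-q_{\mathbf 1}(y-x^0)\ge b^0$ for all $y\in X$.

The method does not know $\hat x$ or $\sigma$. The function in (A3) is convex, so for bounded $X$ and any $x^0\in X$ one may take
$$b^0=\ell(x^0,2\cdot\mathbf 1)-\|\nabla_x\ell(x^0,2\cdot\mathbf 1)\|\operatorname{diam}X.$$
A valid $b^0$ also exists whenever $\nabla^2f+Q(\mathbf 1)$ is positive definite.

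An *$\varepsilon$-solution* is a point $x\in X$ with $g(x)\le\varepsilon\mathbf 1$ and $f(x)\le f_*+\varepsilon$. Put
$$\Gamma=f(\hat x)-b^0,\qquad L=1+\ln\frac{\Gamma}{\min\{\sigma,\varepsilon\}} . \tag{2}$$
Taking $y=\hat x$ in (A3) gives $\Gamma\ge2m\sigma$, so $L\ge1+\ln(2m)$.

For $x\in X$ and a multiplier $w\ge0$, the SQP-Newton subproblem $\mathrm{QP}(x,w)$ is
$$\text{minimize } f(y)+q_w(y-x)\quad\text{subject to}\quad g(x)+\nabla g(x)^T(y-x)\le0,\quad y\in X. \tag{3}$$
Its Hessian is exactly $\nabla_x^2\ell(x,w)$. It is feasible, because $\hat x$ satisfies its constraints. A *step* replaces $x$ by a solution $x_+$ of (3). We let $s=x_+-x$, we let $V=f(x_+)+q_w(s)$ be the optimal value, and we let $\mu\ge0$ be any multiplier of the linearized constraints.

**Lemma 2.1** *We have $g_i(x_+)\le q_i(s)$ for all $i$, and for all $y\in X$*
$$\ell(y,\mu)\ge V+q_w(y-x_+)-q_w(y-x)+q_\mu(y-x). \tag{4}$$

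*Proof.* The linearization of $g_i$ at $x$ is $g_i(y)-q_i(y-x)$, which gives the first claim. The Lagrangian of (3) is therefore $\ell(y,\mu)+q_w(y-x)-q_\mu(y-x)$. It attains its minimum $V$ over $X$ at $x_+$, and its Hessian dominates $Q(w)$. This is (4). $\square$

**Lemma 2.2** *Suppose that $\lambda\ge0$, that $\ell(\cdot,\lambda)\ge b$ on $X$, and that $Q(w)\succeq2Q(\lambda)$. Then (3) has a solution, and*
$$b\le\ell(x_+,\lambda)\le V-\tfrac12q_w(s). \tag{5}$$

*Proof.* If $y$ is feasible for (3), then
$$b\le\ell(y,\lambda)\le f(y)+q_\lambda(y-x)\le f(y)+\tfrac12q_w(y-x).$$
So (3) is bounded below, and a feasible quadratic program that is bounded below has a solution [11]. Now take $y=x_+$. $\square$

## 3 A Globally Convergent Choice of the Lagrange Multiplier

We first need a measure of the size of one multiplier relative to another. Let $D(v)$ be one of the following $N\times N$ matrices:

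(a) $D(v)=\operatorname{diag}(v)$, with $N=m$;

(b) the restriction of $Q(v)$ to the range of $Q(\mathbf 1)$, with $N=\operatorname{rank}Q(\mathbf 1)\le n$.

We use (b) only when its $N$ is smaller. Thus $N\le m$ always, and $N\le\min\{m,n\}$ can be arranged. For $u>0$ and $v\ge0$ define
$$|v|_u=\min\{r\ge0: D(v)\preceq rD(u)\}.$$
In case (a) this is $\max_iv_i/u_i$, and in case (b) it is a generalized eigenvalue. In both cases
$$q_v\le|v|_u\,q_u,\qquad \ln\det D(u+v)\ge\ln\det D(u)+\ln(1+|v|_u). \tag{6}$$

The algorithm works in cycles. Between cycles it holds the current iterate $x$, a dual vector $\lambda$, weights $p$ and a lower bound $b$, which satisfy
$$0<p\le\lambda/2,\qquad \ell(y,\lambda)\ge b+q_p(y-x)\quad\text{for all }y\in X. \tag{7}$$
It also holds the objective value $B$ of a nearly feasible iterate $\bar x$.

A cycle starts with the multiplier $cp$, where $c$ acts as a penalty parameter. If the value of the first subproblem lies well above $b$, then $b$ can be raised. Otherwise the multiplier is inflated geometrically. While the subproblem multipliers stay small, the iterates approach feasibility and the objective stays low, so that $B$ is lowered. When they do not stay small, they reveal curvature that is missing from $p$, and it is added. A very large multiplier cannot be added at once without destroying (7), so it is added over several further steps.

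Iterates are renumbered from zero in each cycle. To *take step $j$* means to solve $\mathrm{QP}(x_j,w_j)$ with
$$w_j=16^ju_j,$$
to denote its solution, value and multiplier by $x_{j+1}$, $V_j$ and $\mu_j$, and to put $\nu_j=16^{-j}\mu_j$. Below, $\delta_{j0}$ is the Kronecker symbol.

**Algorithm 3.1**

Given $\varepsilon>0$, set $x=x^0$, $\lambda=2\cdot\mathbf 1$, $p=\mathbf 1$, $b=b^0$, $B=+\infty$ and $c_*=32000N$. While $B-b>\varepsilon$, perform the following cycle.

*Part 1.* Set $c=\max\{c_*,2|\lambda|_p\}$, $x_0=x$ and $u_0=cp$.

*Part 2.* For $j=0,1,2,\dots$ do the following.

- Take step $j$, put $r_j=|\nu_j|_{u_j}$, and test whether
$$\prod_{i=0}^j(1+300r_i)\le2^{j+1}. \tag{8}$$
- If (8) fails, put $J=j$ and go to Part 3.
- Set $u_{j+1}=u_j+\nu_j/16+\delta_{j0}\lambda/8$.
- If $j=0$ and either $c>c_*$ or $V_0-b>(B-b)/6$, go to Part 4.
- If $g(x_{j+1})\le\varepsilon\mathbf 1$, set $\bar x=x_{j+1}$ and $B=f(\bar x)$, and go to Part 4.

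*Part 3.* Put $T=\lfloor\log_{128}\max\{1,r_J\}\rfloor$. For $j=J,\dots,J+T$, take step $j$ if $j>J$, and set
$$\eta_j=\frac1{16\max\{1,|\nu_J|_{u_j}\}},\qquad u_{j+1}=u_j+\eta_j\nu_J+\delta_{j0}\lambda/8 .$$

*Part 4.* Let $K$ be the number of steps in the cycle, and let $A=c+\frac14+\sum_{j<K}16^{-j}$. Replace $x,\lambda,p,b$ by
$$x_K,\qquad \lambda^+=\frac{(c+\frac14)\lambda+\sum_{j<K}\nu_j}{A},\qquad p^+=\frac{u_K}A,\qquad b^+=b+\frac{V_0-b}{3A}.$$

Every subproblem is posed at the solution of the preceding one. The algorithm is thus the plain SQP-Newton iteration with a particular sequence of multipliers.

## 4 The Iteration Bound

Condition (7) holds initially by (A3). In the three lemmas below we fix a cycle that begins with (7), and $\lambda,p,b$ denote the values at its beginning. Put
$$s_j=x_{j+1}-x_j,\qquad a_j=q_{w_j}(s_j),\qquad \gamma_j=16^{-j}(V_j-b).$$
The vectors $u_j$ increase with $j$, and $|\lambda|_{u_0}\le\frac12$. Lemma 2.2 therefore applies to every step, and gives
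$$q_{u_j}(s_j)=16^{-j}a_j\le2\gamma_j . \tag{9}$$
We call a step *regular* if it is taken in Part 2 and satisfies (8).

**Lemma 4.1** *If step $j$ is regular, then*
$$a_j\le2\cdot4^{-j}a_0,\qquad V_j-b\le3\gamma_0,\qquad g_i(x_{j+1})\le\frac{4\gamma_0}{64^j\,c\,p_i}\quad\text{for all } i. \tag{10}$$
*In particular, the cycle is finite.*

*Proof.* Let $j\ge1$. Write $s=s_j$, $s'=s_{j-1}$, $w'=w_{j-1}$, $\mu'=\mu_{j-1}$ and $d_j=q_{\mu_j}(s')$.

Apply (4) to step $j$ with $y=x_j$. Since $\ell(x_j,\mu_j)\le f(x_j)+d_j$ and $f(x_j)=V_{j-1}-a_{j-1}$, we obtain
$$V_j+a_j+a_{j-1}\le V_{j-1}+d_j. \tag{11}$$
Next apply (4) to step $j-1$ with $y=x_{j+1}$, and drop its last term:
$$V_{j-1}+q_{w'}(s)-q_{w'}(s+s')\le\ell(x_{j+1},\mu')\le V_j-a_j+q_{\mu'}(s).$$
We have $q_{w'}(s+s')\le17q_{w'}(s)+\frac{17}{16}a_{j-1}$. Moreover
$$w_j=16w'+\mu'+2\delta_{j1}\lambda, \tag{12}$$
so $16q_{w'}(s)+q_{\mu'}(s)\le a_j$. It follows that $V_{j-1}\le V_j+\frac{17}{16}a_{j-1}$. Together with (11) this gives $a_j\le a_{j-1}/16+d_j$.

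By (6) and (12), $d_j\le r_jq_{w_j}(s')\le r_j(17+r_{j-1})a_{j-1}$. Hence
$$\max\{a_j,d_j\}\le\tfrac1{16}(1+300r_j)(1+300r_{j-1})\,a_{j-1}.$$
All earlier steps are regular as well. Iterating, and using (8) for $j$ and $j-1$, we get
$$\max\{a_j,d_j\}\le16^{-j}\,2^{j+1}\,2^j\,a_0=2\cdot4^{-j}a_0.$$
The bound on $a_j$ is trivial for $j=0$.

By (11) and (9), $V_j-b\le\gamma_0+\frac23a_0\le3\gamma_0$. Finally, $g_i(x_{j+1})\le q_i(s_j)\le a_j/(16^jcp_i)$, which gives the last inequality of (10). Its right-hand side tends to zero, so Part 2 ends. $\square$

The next lemma shows that the lower model survives a cycle, however long its steps are.

**Lemma 4.2** *Condition (7) holds at the end of the cycle, and $b^+\ge b$.*

*Proof.* The second claim holds because $\gamma_0\ge0$. For a regular step put $\eta_j=1/16$ and $\pi(j)=j$. For $j\ge J$ put $\pi(j)=J$. Then every update has the form
$$u_{j+1}=u_j+\eta_j\nu_{\pi(j)}+\delta_{j0}\lambda/8.$$

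In Part 3 we have $D(u_{j+1})\preceq\frac98D(u_j)$. If $r_J\ge1$, it follows that
$$|\nu_J|_{u_{J+l}}\ge2^{-l}128^T\ge1,\qquad \eta_{J+l}\le\frac{2^l}{16\cdot128^T}\qquad(0\le l\le T). \tag{13}$$
If $r_J<1$, then $T=0$ and $\eta_J=1/16$. In all cases, each $\nu_i$ enters $u_K$ with total coefficient at most $1/8$. Therefore $0<p^+\le\lambda^+/2$.

Fix $y\in X$. We shall add three kinds of inequalities. First, (7) gives
$$c\,(\ell(y,\lambda)-b)\ge q_{u_0}(y-x_0).$$
Second, expansion about the midpoint of $y$ and $x_1$ gives $\ell(y,\lambda)+\ell(x_1,\lambda)\ge2b+\frac12q_\lambda(y-x_1)$. Since $\ell(x_1,\lambda)\le V_0$ by (5),
$$\tfrac14(\ell(y,\lambda)-b)\ge q_{\lambda/8}(y-x_1)-\gamma_0/4 .$$
Third, (4) gives, for each $j<K$,
$$16^{-j}(\ell(y,\mu_j)-b)\ge\gamma_j+q_{u_j}(y-x_{j+1})-q_{u_j}(y-x_j)+q_{\nu_j}(y-x_j). \tag{14}$$
With $\gamma=\sum_{j<K}\gamma_j$, the sum of these inequalities is
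$$A(\ell(y,\lambda^+)-b)\ge\gamma-\frac{\gamma_0}4+q_{u_K}(y-x_K)+\sum_jq_{\nu_j}(y-x_j)-\sum_j\eta_jq_{\nu_{\pi(j)}}(y-x_{j+1}).$$
In the last sum use $q(y-x_{j+1})\le2q(y-x_{\pi(j)})+2q(x_{j+1}-x_{\pi(j)})$. The terms containing $y$ are absorbed by the preceding sum, because of the bound on the total coefficients. Thus
$$A(\ell(y,\lambda^+)-b)\ge\tfrac34\gamma+q_{u_K}(y-x_K)-\sum_jE_j,\qquad E_j=2\eta_j\,q_{\nu_{\pi(j)}}(x_{j+1}-x_{\pi(j)}). \tag{15}$$

It remains to estimate the $E_j$. A regular step has $r_j\le2^{j+1}/300$. By (6), (9) and (10),
$$\sum_{j\text{ regular}}E_j\le\frac18\sum_{j\text{ regular}}r_j16^{-j}a_j\le\frac{a_0}{600}\sum_{j\ge0}32^{-j}\le\frac{\gamma}{250}.$$

Now let $j=J+l$ with $1\le l\le T$. Use (14) for step $J$ at the later iterate $y=x_{j+1}$. Since $f(x_{j+1})\le V_j$ and $g_i(x_{j+1})\le q_i(s_j)$, we get
$$q_{\nu_J}(x_{j+1}-x_J)\le q_{\nu_J}(s_j)+16^l\gamma_j+q_{u_J}(x_{j+1}-x_J).$$
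By the Cauchy–Schwarz inequality and (9), the last term is at most $2(l+1)\gamma\le16^l\gamma$. Therefore
$$q_{\nu_J}(x_{j+1}-x_J)\le q_{\nu_J}(s_j)+2\cdot16^l\gamma .$$
For $l=0$ the left-hand side simply equals $q_{\nu_J}(s_J)$. For every $j\ge J$, the definition of $\eta_j$ and (9) give $2\eta_jq_{\nu_J}(s_j)\le\frac18q_{u_j}(s_j)\le\gamma_j/4$. Using (13), we conclude that
$$\sum_{j\ge J}E_j\le\frac\gamma4+\frac{\gamma}{4\cdot128^T}\sum_{l=1}^T32^l\le\frac\gamma4+\frac\gamma{15}.$$
Since $\frac34-\frac1{250}-\frac14-\frac1{15}>\frac13$, inequality (15) yields
$$A(\ell(y,\lambda^+)-b)\ge\gamma_0/3+q_{u_K}(y-x_K).$$
Division by $A$ gives (7). $\square$

Each cycle has exactly one of three types. It is a *weight cycle* if it enters Part 3 or has $c>c_*$. It is an *upper cycle* if it resets $B$. Otherwise it is a *lower cycle*, which consists of one step with $c=c_*$ and $\gamma_0>(B-b)/6$.

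**Lemma 4.3** *Let $G=\ln\det D(u_K)-\ln\det D(u_0)$. Then $G\ge0$, and in a weight cycle $G\ge K/8000$.*

*Proof.* Every update contributes a nonnegative amount to $G$. If $c>c_*$ and Part 3 is not entered, then $K=1$ and $|\lambda/8|_{u_0}=1/16$. So $G\ge\ln\frac{17}{16}\ge\frac1{17}$.

Suppose that Part 3 is entered. By (6), each regular step contributes at least
$$\ln(1+r_j/16)\ge\frac{\ln(1+300r_j)}{4800}.$$
The same holds for step $J$ if $r_J<1$. If $r_J\ge1$, then (13) shows that each of the $T+1$ updates of Part 3 contributes at least $1/17$, whereas $\ln(1+300r_J)\le11(T+1)$.

In both cases $G\ge T/17$, and the failure of (8) gives
$$G\ge\frac1{4800}\sum_{j\le J}\ln(1+300r_j)\ge\frac{(J+1)\ln2}{4800}\ge\frac{J+1}{7000}.$$
Hence $K=J+1+T\le7017\,G$. $\square$

**Theorem 4.4** *Assume (A1)–(A3). Algorithm 3.1 stops after $O(L(N+L))$ full SQP-Newton steps, where the implied constant is absolute. The iterate $\bar x$ is then an $\varepsilon$-solution, and the final $\lambda\ge0$ satisfies $\inf_X\ell(\cdot,\lambda)\ge f(\bar x)-\varepsilon$.*

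*Proof.* By Lemma 4.2, condition (7) holds between all cycles, and $b\ge b^0$. Evaluating (7) at feasible points, and in particular at $\hat x$, gives
$$b\le f_*\le f(\hat x),\qquad \sum_i\lambda_i\le\Gamma/\sigma\le e^L. \tag{16}$$
The assertions about the output follow from (7), (16) and the stopping test. Since $A\le c+2\le2c$, we also have in every cycle
$$\gamma_0=3A(b^+-b)\le6c\Gamma. \tag{17}$$

Consider the first $R$ cycles, of which $R_u$ are upper cycles and $R_l$ are lower cycles. No lower cycle precedes the first upper cycle. That cycle has $c=c_*$, and by (10) and (17) it leaves $B-b\le18c_*\Gamma$.

From then on, $B-b$ never increases. An upper cycle at least halves it, because the new $B$ is at most $b+3\gamma_0$ and $\gamma_0\le(B-b)/6$. A lower cycle multiplies it by at most $1-1/(36c_*)$. Every cycle begins with $B-b>\varepsilon$, and $\ln(18c_*\Gamma/\varepsilon)\le O(L)$ because $N\le m\le e^L$. Therefore
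$$R_u=O(L),\qquad R_l=O(NL).$$

Let $K_w$ be the total number of steps in the weight cycles. A cycle changes $\ln\det D(p)$ by $G-N\ln(A/c)\ge G-2N/c_*$. By (7) and (16), $D(p)\preceq e^LD(\mathbf 1)$, so the total change is at most $NL$. Lemma 4.3 now gives
$$K_w\le8000\left(NL+\frac{2NR}{c_*}\right)=8000NL+\frac R2 .$$
Since $R\le R_u+R_l+K_w$, both $K_w$ and $R$ are $O(NL)$. In particular the algorithm stops.

It remains to bound the length of an upper cycle. In each cycle $p^+\ge(c/A)p\ge e^{-2/c_*}p$. Thus $p_i\ge e^{-2R/c_*}\ge e^{-O(L)}$ throughout. By (10) and (17), a regular step $j$ satisfies $g_i(x_{j+1})\le24\,\Gamma\,64^{-j}e^{O(L)}$. An upper cycle therefore has $O(L)$ steps.

The total number of steps is $K_w+R_l+O(L)R_u=O(NL+L^2)$. $\square$

## 5 Lower Bounds

In this section the method may also regularize the Hessian, as in [6]. At each iteration it chooses $w\ge0$ and $\rho\ge0$, and the term $\frac\rho2\|y-x\|^2$ is added to the objective of (3).

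### 5.1 Full Steps

An *active-set rule* is a deterministic procedure for choosing $(w,\rho)$ from the following information:

- the functions $f$ and $g$ in full, including their Hessians;
- the data $x^0$, $b^0$, $\varepsilon$, and a box, possibly unbounded, that contains $X$;
- all past iterates and subproblem multipliers;
- every defining inequality of $X$ that has been active at some iterate.

Steps are taken in full. If a subproblem has several solutions, the one nearest to the current iterate is used; on the problems below this can happen only when some $w_i=0$. Algorithm 3.1 is an active-set rule. So are the subproblem multiplier, nonnegative least-squares estimates on the active set, and nonnegative choices computed from the reduced Hessian.

**Theorem 5.1** *Let $m\ge1$ and $d\ge12$ be integers, and let $\varepsilon=1$. For every active-set rule there is a problem satisfying (A1)–(A3), with $n=2m$, bounded $X$ and $L\le9+3\ln m+1.4d$, on which the first $md/4$ steps produce no $\varepsilon$-solution.*

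*Proof.* Put $\Theta=16m$ and $H=2^d\Theta$. The variables $(v,t)\in\mathbb R^{2m}$ lie in the box $0\le v_i\le H$, $0\le t_i\le H^2$, and
$$f=\sum_it_i,\qquad g_i=v_i^2-1-t_i .$$
The starting point has $v_1=H$ and all other coordinates zero. We may take $b^0=-5mH^2$.

Let $h=\lfloor(m-1)/2\rfloor$. We shall choose indices $i_0=1$ and $i_j\in\{2j,2j+1\}$ for $1\le j\le h$, and numbers $\alpha_j>0$. The set $X$ is the box cut by the *caps* $t_{i_j}\le1$, $0\le j\le h$, and by the *links*
$$\sum_{l<j}v_{i_l}+\alpha_jv_{i_j}+2^{-d}(v_{2j+2}+v_{2j+3})\ge\Theta,\qquad0\le j<h. \tag{18}$$
Set $(v_i,t_i)=(0,0)$ for the capped indices and $(v_i,t_i)=(H,H^2)$ for the others. This point satisfies (A2) with $\sigma=1$. So $\Gamma\le6mH^2$, which gives the bound on $L$.

Write $v_i(k)$ for a coordinate of the $k$th iterate. Three facts hold for any collection of caps and links.

(i) *If $v_i(k)\ge1$, then $v_i(k+1)\ge\max\{1,v_i(k)/2\}$.* Indeed, let $z=(v_i(k)^2+1)/(2v_i(k))$, so that $\max\{1,v_i(k)/2\}\le z\le v_i(k)$. If $v_i(k+1)<z$, raising this coordinate to $z$ preserves feasibility in the subproblem, does not increase its objective, and shortens the step. This is a contradiction.

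(ii) *If $i$ is capped and $v_i(k)\ge1$, then $v_i(k+1)\le v_i(k)/2+1$.* This follows from the linearized constraint and $t_i\le1$. With (i), it gives $v_i(k+l)\le2+2^{-l}v_i(k)$.

(iii) *If $v_i(k)=t_i(k)=0$, then $t_i(k+1)=0$. If moreover $v_i$ occurs in no link, then $v_i(k+1)=0$.* Here the linearized constraint is $-1-t_i\le0$. Resetting these coordinates to zero is feasible, does not increase the objective, and shortens the step.

We run the rule and introduce the caps and links one at a time, starting with the cap on $t_1$. Each later inequality will hold strictly at all iterates computed before it is introduced. It therefore changes neither those iterates, nor the validity of their multipliers, nor the information given to the rule. So the run that we construct is a run on the final problem.

Stage $j$ begins at an iteration $k_j$ at which $i_j$ is capped and $v_{i_j}(k_j)\ge H/8$. We have $k_0=0$. The stage ends at the first iteration $k_j'\ge k_j$ with $v_{i_j}(k_j')\le4\Theta$, which exists by (ii). By (i),
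$$k_j'-k_j\ge d-5\ge7,\qquad v_{i_j}(k)\ge v_{i_j}(k_j')\ge2\Theta\quad(k_j\le k\le k_j'). \tag{19}$$

If $j<h$, we now introduce link $j$ with $\alpha_j=5\Theta/(4v_{i_j}(k_j'))$. By (19) for this and the earlier stages, it holds strictly at all iterates so far. Let $k_{j+1}=k_j'+1$. At this iteration, (ii) and (19) give
$$\sum_{l<j}v_{i_l}+\alpha_jv_{i_j}\le\sum_{l<j}\left(2+4\Theta\cdot128^{-(j-l)}\right)+\frac{5\Theta}8+1\le m+\frac\Theta{16}+\frac{5\Theta}8=\frac{3\Theta}4 .$$
The link then forces $v_{2j+2}+v_{2j+3}\ge H/4$. Let $i_{j+1}$ be the index of the larger of these two coordinates, and introduce its cap. By (iii), $t_{i_{j+1}}$ has been zero at every iterate through $k_{j+1}$, so the cap holds strictly there. Stage $j+1$ can now begin.

Every iterate of stage $j$ has $g_{i_j}\ge4\Theta^2-2>\varepsilon$. The last stage ends at $k_h'\ge(h+1)(d-5)\ge md/4$. $\square$

**Corollary 5.2** *Let $30+10\ln m\le\bar L\le m$. Consider the problems with $m$ constraints that satisfy (A1)–(A3) and have $L\le\bar L$. The smallest worst-case number of steps in which an active-set rule reaches an $\varepsilon$-solution is $\Theta(m\bar L)$.*

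*Proof.* Combine Theorem 4.4 with Theorem 5.1 for $d=\lfloor\bar L/2\rfloor$. $\square$

### 5.2 Arbitrary Step Lengths

The factor $m$ persists when there are no linear constraints and any line search is allowed, provided that the multiplier is computed from first derivatives.

Let $X=\mathbb R^n$ and $x^0=0$. Let $S_k$ be the linear span of the solutions $y_1,\dots,y_k$ of the first $k$ subproblems, with $S_0=\{0\}$. A *first-order rule* is a deterministic procedure that knows $\varepsilon$, $b^0$, these solutions and their multipliers, and may evaluate $f$, $g$, $\nabla f$ and $\nabla g$ anywhere on $S_k$. It chooses $(w,\rho)$ and a point $x\in S_k$ at which the next subproblem is posed. This permits damped, rejected and extrapolated steps. It covers the nonnegative parts of the three classical multipliers compared in [6], and Algorithm 3.1 with choice (a).

**Theorem 5.3** *Let $m\ge1$ and $\varepsilon=(12m)^{-4}$. For every first-order rule there is a problem satisfying (A1)–(A3), with $X=\mathbb R^{2m+1}$, strongly convex $f$ and $L=O(\ln(2m))$, such that $S_m$ contains no $\varepsilon$-solution.*

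*Proof.* Put $M=12m$. The variables are a scalar $z$ and $m$ blocks $(\xi_j,t_j)$. Let
$$f=(z-1)^2+\sum_j(\xi_j^2+\kappa_jt_j^2),\qquad g_j=\varphi_j^2-t_j,\qquad\varphi_j=\alpha_j\psi_{j-1}+\xi_j .$$
Here $\psi_0=z$, and each linear form $\psi_j$ will be a combination of $\psi_{j-1}$ and $\xi_j$.

We fix block $j$ after the rule has chosen $(x,w,\rho)$ for the $j$th subproblem. Let $\omega=2w_j/(2+\rho)$, where $w_j$ is now the $j$th component of $w$.

- If $\omega\ge1$, set $\alpha_j=M$, $\kappa_j=M^{-6}$ and $\psi_j=\psi_{j-1}+(1+1/\omega)\xi_j/M$.
- If $\omega<1$, set $\alpha_j=1/M$, $\kappa_j=M^8$ and $\psi_j=\psi_{j-1}-(1+\omega)M\varphi_j$.

We claim that $\psi_k$, and all variables of the blocks after $k$, vanish on $S_k$, whatever the later choices are. This is clear for $k=0$. Assume it for $k=j-1$.

For $i\ge j$ we then have $\varphi_i=0$, $g_i=0$ and $\nabla g_i=-\nabla t_i$ on $S_{j-1}$. The earlier subproblem multipliers of these constraints are zero, by stationarity in $t_i$. So the information available to the rule does not depend on the blocks $i\ge j$, and the construction is legitimate.

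In the $j$th subproblem, the constraints with $i\ge j$ read $t_i\ge0$. Delete the blocks after $j$ and solve the remaining subproblem. The variable $\xi_j$ occurs in no constraint, so stationarity gives $\xi_j+\omega\varphi_j=0$. In both cases above, this equation says that $\psi_j=0$.

Extend this solution by zeros. Then $\varphi_i=0$ for all $i>j$. The deleted constraints hold, and the deleted objective terms, which are nonnegative, vanish. The extended point is therefore the unique solution $y_j$. Since $\psi_j$ also vanishes on $S_{j-1}$, the claim follows.

Next we bound $f_*$. Take $z=1$, with $(\xi_j,t_j)=(0,M^2)$ in the first case and $(\xi_j,t_j)=(-1/M,0)$ in the second. By induction all $\psi_j$ equal $1$ at this point, and it is feasible. Hence $f_*\le m/M^2$, and every $\varepsilon$-solution has $f<1/2$.

At an $\varepsilon$-solution we thus have $|\xi_j|\le1$. In the second case we also have $\varphi_j^2\le t_j+\varepsilon\le2M^{-4}$. In both cases $|\psi_j-\psi_{j-1}|\le3/M$, so $|\psi_m-z|\le1/4$. If the point were in $S_m$, then $\psi_m=0$ and $f\ge(z-1)^2\ge9/16$, a contradiction.

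Finally, $b^0=-mM^6$ satisfies (A3), because $\kappa_jt_j^2-2t_j\ge-M^6$. The point $z=0$, $\xi=0$, $t=\mathbf 1$ satisfies (A2) with $\sigma=1$ and $\Gamma\le3mM^8$. So $L=O(\ln(2m))$. $\square$

On these problems the cost is due to the multiplier being unknown. Let $(x_*,\lambda_*)$ be the primal-dual solution, let $W=\nabla_x^2\ell(x_*,\lambda_*)$, and take full steps with $w=\lambda_*$. Write $e=x-x_*$ and $e_+=x_+-x_*$. Lemma 2.1 gives
$$f_*+\tfrac12e_+^TWe_+=\ell(x_+,\lambda_*)\le V\le f_*+q_{\lambda_*}(e)-q_{\lambda_*}(e_+).$$
Hence $q_{\lambda_*}(e)$ is at least halved at each step, and it bounds $\frac12e_+^TWe_+$. Initially it is at most $\ell(0,\lambda_*)-f_*\le1$. Since $W\succeq M^{-6}I$ and all coefficients are bounded by a polynomial in $m$, an $\varepsilon$-solution is reached in $O(\ln(2m))$ steps.

## 6 Global and q-Quadratic Convergence

Cores and Tapia require that a multiplier choice preserve the fast local rate. Algorithm 3.1 inflates the multiplier, so we alternate it with a least-squares estimate.

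Let $X$ be bounded and described by affine inequalities $g_i(x)\le0$, $m<i\le\bar m$. In this section $\ell$ and $\lambda$ include these constraints, for which $Q_i=0$. We add the standard assumption:

**(A4)** Problem (1) has a solution $x_*$, with multiplier $\lambda_*$, at which the active gradients are linearly independent, strict complementarity holds, and $W=\nabla_x^2\ell(x_*,\lambda_*)$ is positive definite on the null space of the active gradients.

By convexity, $x_*$ is then the only solution. Let
$$F(x,\lambda)=\big(\nabla_x\ell(x,\lambda),\ \lambda_1g_1(x),\dots,\lambda_{\bar m}g_{\bar m}(x)\big).$$
Under (A4), the Jacobian of $F$ at $(x_*,\lambda_*)$ is nonsingular [10]. Let $U(x)$ minimize $\|F(x,\lambda)\|$ over $\lambda\ge0$; this is a nonnegative form of the estimate of Glad and Polak [12]. Define the residual
$$\mathcal R(x)=\|F(x,U(x))\|+\max\{0,g_1(x),\dots,g_m(x)\}.$$

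**Algorithm 6.1**

Given $\delta\in(0,1)$ and a point of $X$, repeat the following.

1. Run Algorithm 3.1 from the current iterate with $\varepsilon=\delta^3$. Interrupt it as soon as an iterate has $\mathcal R\le\delta$.
2. Take steps with $w=U(x)$ until a step has $\mathcal R(x_+)>\mathcal R(x)/2$.
3. Replace $\delta$ by $\delta^2$.

All steps are again taken in full. Since $X$ is bounded, one number $b^0$ serves for every restart.

**Theorem 6.2** *Assume (A1), (A2), (A4) and that $X$ is bounded. From any starting point in $X$, the iterates of Algorithm 6.1 converge q-quadratically to $x_*$. A $(\sqrt{\bar m}+\operatorname{diam}X)\delta$-solution, for the initial $\delta$, appears within $O(L(N+L))$ steps, where $L$ is evaluated at $\varepsilon=\delta^3$.*

*Proof.* For $x\in X$, convexity gives
$$f_*\ge\ell(x_*,U(x))\ge\ell(x,U(x))-\|\nabla_x\ell(x,U(x))\|\operatorname{diam}X.$$
So $x$ is a $(\sqrt{\bar m}+\operatorname{diam}X)\mathcal R(x)$-solution. With Theorem 4.4, this proves the second claim. By compactness, it also shows that $x\to x_*$ whenever $\mathcal R(x)\to0$.

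Conversely, let $x$ be an $\varepsilon$-solution with $\varepsilon\le1$, and put $e=x-x_*$. Then $\frac12e^TWe=\ell(x,\lambda_*)-f_*=O(\varepsilon)$. Since $W\succeq0$, we get $\nabla_x\ell(x,\lambda_*)=We=O(\sqrt\varepsilon)$. Each product $(\lambda_*)_ig_i(x)$ is at most $(\lambda_*)_i\varepsilon$, and their sum is at least $f_*-f(x)\ge-\varepsilon$. Hence
$$\mathcal R(x)=O(\sqrt\varepsilon). \tag{20}$$

Now let $x$ be near $x_*$. The map $F(x,\cdot)$ is affine, and its linear part is uniformly injective. Since $\|F(x,U(x))\|\le\|F(x,\lambda_*)\|=O(\|e\|)$, we have $U(x)-\lambda_*=O(\|e\|)$. The nonsingularity of the Jacobian then shows that $\mathcal R(x)$ lies between two positive multiples of $\|e\|$.

Let $I$ be the active set at $x_*$, and let $w=U(x)$. The optimality equations of (3) with active set $I$ are
$$\begin{pmatrix}\nabla_x^2\ell(x,w)&\nabla g_I(x)\\ \nabla g_I(x)^T&0\end{pmatrix}\begin{pmatrix}x_+-x_*\\ (\mu-\lambda_*)_I\end{pmatrix}=\begin{pmatrix}Q(w-\lambda_*)e\\ (q_i(e))_{i\in I}\end{pmatrix}.$$
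By (A4) the matrix has a bounded inverse, and the right-hand side is $O(\|e\|^2)$. For small $e$, the solution of this system has $\mu_I>0$, satisfies the other constraints strictly, and satisfies the second-order sufficient condition. It is therefore the unique solution of the convex program (3), and $\|x_+-x_*\|=O(\|e\|^2)$. Consequently, if item 2 of the algorithm reaches a point with sufficiently small residual, it never ends and converges q-quadratically.

If some execution of item 2 is infinite, then $\mathcal R\to0$ and we are done. Otherwise $\delta\to0$. By (20) and Theorem 4.4, for small $\delta$ item 1 is interrupted at an iterate with $\mathcal R\le\delta$. The following execution of item 2 is then infinite, a contradiction. $\square$

## 7 Concluding Remarks

Theorem 4.4 does not extend to all smooth convex constraints. Take $f=0$, $X=[-2,2]^2$ and
$$g_\pm(x)=x_2\pm x_1+\tfrac1{20}\left[(x_2\pm x_1-2)^2+(x_2-1)^2\right].$$
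Let $\chi$ be smooth, even and convex, with $\chi(t)=|t|$ for $|t|\ge\frac12$. Use the single constraint function
$$g=\tfrac12(g_++g_-)+\chi\big(\tfrac12(g_+-g_-)\big).$$
It is smooth and strongly convex, $g(0,-2)<0$, and $g=g_\pm$ near $(\pm1,1)$. For any $w>0$, the exact-Hessian step from $(1,1)$ minimizes $(s_1+s_2)^2+s_2^2$ subject to $s_1+s_2\le-2$. It leads to $(-1,1)$, and by symmetry the next step returns to $(1,1)$.

Our bounds count exactly solved subproblems rather than arithmetic operations. The constants in Algorithm 3.1 were chosen to keep the proofs short, and we make no claim about its numerical performance. We do not know whether the term $L^2$ is necessary when $L$ is much larger than $m$, or whether the lower bounds hold for randomized rules.

## References

[1] Y. BAI and S. MEI. Analysis of sequential quadratic programming through the lens of Riemannian optimization. arXiv:1805.08756, 2018.

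[2] P.T. BOGGS and J.W. TOLLE. Sequential quadratic programming. *Acta Numerica*, 4:1–51, 1995.

[3] B.P. BURRELL and M.J. TODD. The ellipsoid method generates dual variables. *Math. Oper. Res.*, 10:688–700, 1985.

[4] R.H. BYRD and J. NOCEDAL. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 26:727–739, 1989.

[5] P. CHRISTIANO, J.A. KELNER, A. MADRY, D.A. SPIELMAN, and S.-H. TENG. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In *Proc. 43rd ACM STOC*, 273–282, 2011.

[6] D. CORES and R.A. TAPIA. A robust choice of the Lagrange multiplier in the SQP Newton method. Technical Report TR94-37, Rice University, 1994.

[7] N. DIMOU and M.J. O'NEILL. A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization. arXiv:2604.02747, 2026.

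[8] N. DOIKOV and Yu. NESTEROV. Optimization methods for fully composite problems. arXiv:2103.12632, 2021.

[9] D. DRUSVYATSKIY, M. FAZEL, and S. ROY. An optimal first order method based on optimal quadratic averaging. *SIAM J. Optim.*, 28:251–271, 2018.

[10] A.V. FIACCO and G.P. McCORMICK. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, New York, 1968.

[11] M. FRANK and P. WOLFE. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 3:95–110, 1956.

[12] T. GLAD and E. POLAK. A multiplier method with automatic limitation of penalty growth. *Math. Programming*, 17:140–155, 1979.

[13] C. LEMARÉCHAL, A. NEMIROVSKII, and Yu. NESTEROV. New variants of bundle methods. *Math. Programming*, 69:111–147, 1995.

[14] A.S. NEMIROVSKY and D.B. YUDIN. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[15] Yu. NESTEROV. *Introductory Lectures on Convex Optimization*. Kluwer, Boston, 2004.

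[16] Yu. NESTEROV and A. NEMIROVSKII. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia, 1994.

[17] S.M. ROBINSON. Perturbed Kuhn-Tucker points and rates of convergence for a class of nonlinear-programming algorithms. *Math. Programming*, 7:1–16, 1974.

[18] Y. XU. First-order methods for problems with O(1) functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282, 2020.

[19] Z. ZHANG and G. LAN. Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807, 2022, revised 2026.
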